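\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,tikz-cd}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\Sq}{\operatorname{Sq}}
\newcommand{\eu}{\operatorname{eu}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cone}{\operatorname{Cone}}

\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\title{Autoencoding Dynamics Can Require Three Halves of the Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
A latent model of a system on an $m$-dimensional ``data manifold'' $M\subset\R^n$ evolves a state in $\R^\ell$ and decodes it. Many latent states may decode to the same point, so $M$ need not embed in $\R^\ell$. Kvalheim and Sontag showed that $\ell=m$ suffices for all time when $M$ is covered by Euclidean space. We prove that, in general, the number of extra variables must grow linearly with $m$. For each $m\geq5$ there is a closed $m$-manifold on which every continuous latent model of every bracket-generating control system needs $\ell\geq\lfloor(3m-3)/2\rfloor$, even to reach a fixed accuracy at one time from one initial state. On these manifolds, two more variables allow an exact model. A similar bound holds for a single autonomous flow on every open set of initial states, if the decoder is smooth and the latent states are bounded.
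\end{abstract}

\maketitle

\centerline{{\sc keywords:} autoencoders, latent dynamics, control systems, characteristic classes}

\section{Introduction}

A learned simulator typically encodes an initial observation, advances a small vector of latent variables in response to inputs, and decodes the result \cite{Watter}. The number $\ell$ of latent variables has to be chosen before training. If the states of the system form a manifold $M$ of dimension $m$, it is natural to hope that $m$ variables, or a few more, will do.

For static data this hope is known to fail. Lossless encoding of all of $M$ is equivalent to embedding $M$ in $\R^\ell$ \cite[Prop.~1]{KS25}, which can require $\ell=2m$. But a simulator encodes only once. Afterwards its latent state may depend on the route taken as well as on the point reached, so nonembedding theorems do not apply. Kvalheim and Sontag \cite[Thms~4, 5]{KS25} exploited this freedom. When there is a covering map $\R^m\to M$, they use it as a decoder and reproduce any dynamics on $M$, for all time, from a set of initial states of nearly full measure. The savings can also be large without such a covering. There are complex projective spaces whose embeddings need $2m-1$ dimensions, although $m+2$ variables simulate every system on them. This raises the question of whether dynamics always removes the topological cost, up to a bounded number of variables.

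We show that it does not. The obstruction involves the Stiefel--Whitney classes $w_j(M)$ of the tangent bundle. Suppose that $w_{q+1}(M)$ is nonzero on some family of paths with a common beginning and a common end. Then, for $\ell<m+q$, no continuous dashed arrows can make the diagram
\begin{equation}\label{eq:diagram}
\begin{tikzcd}[column sep=huge]
 & \R^\ell \arrow[dashed,"D"]{d}\\
\{\text{inputs}\} \arrow[dashed,"\text{latent state}"]{ur} \arrow["\text{true state}"']{r} & M\subset\R^n
\end{tikzcd}
\end{equation}
commute to within a certain positive constant that depends only on $M\subset\R^n$. This holds for every bracket-generating control system, initial state and final time. We construct manifolds with $q=\lfloor(m-3)/2\rfloor$ that embed in $\R^{m+q+2}$. On them, approximate simulation from one point saves at most two variables over embedding the whole manifold. We also construct an autonomous flow that needs about $3m/2$ bounded latent variables on every open set of initial states, however small.

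The mechanism is as follows. A small ball carried along the family of paths arrives at the common endpoint in a $q$-parameter family of rotated positions. With fewer than $q$ spare coordinates, a model has too little room to undo these rotations (Lemma~\ref{lem:twist}), and too little room to record them in its state (Lemma~\ref{lem:room}).

This work starts from \cite{KS25} and its static predecessor \cite{KS24}. Other recent results on latent dimension include the upper bound $2m$ from Whitney's theorem \cite{HALO} and a lower bound by the intrinsic dimension \cite{Bayer}. One can go below Whitney's bound by switching among charts \cite{FG} or by accepting measurable reconstruction \cite{BGS}. Both give up the continuity required here. Paluzo-Hidalgo and Ike \cite{PI} relate characteristic classes to static autoencoders. Nonlinear realization theory \cite{Sussmann} produces minimal state spaces that are manifolds, without asking that they be Euclidean. We know of no earlier result forcing $\ell-m$ to be unbounded when the latent state may depend on the past.

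Our tools are classical. The use of odd maps on sphere bundles comes from immersion theory \cite{HH}. Steenrod's squaring construction, and the role of reflections in the cohomology of the orthogonal group, are described in \cite{SE}. The main new step is Lemma~\ref{lem:room}. It replaces a count of the dimensions of the decoder's fibers, which is unavailable when the decoder is only continuous and the model only approximate.

\section{Limitations and capabilities}\label{sec:results}

We fix a smoothly embedded, closed, connected manifold $M\subset\R^n$ of dimension $m\geq2$. A \concept{disc} in $M$ is a smoothly embedded closed $m$-disc. Polyhedra are compact, and cohomology has coefficients in $\mathbb Z/2$ unless stated otherwise.

Consider smooth vector fields $f_0,\dots,f_k$ on $M$ and the control system
\begin{equation}\label{eq:system}
\dot x=f_0(x)+\sum_{i=1}^k u_i(t)f_i(x),\qquad x(0)=x_*.
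\end{equation}
We call it \concept{bracket-generating} if $f_1,\dots,f_k$ and their iterated Lie brackets span every tangent space. Every $M$ carries such systems. A \concept{latent model} consists of continuous maps $E\colon\R^n\to\R^\ell$ and $D\colon\R^\ell\to\R^n$, together with a system
\begin{equation}\label{eq:latent}
\dot z=g(z,u(t)),\qquad z(0)=E(x_*).
\end{equation}
Here $g$ is locally Lipschitz, and solutions are assumed to exist on the time interval considered. Writing $x_u$ and $z_u$ for the two solutions, the goal is $D(z_u(t))\approx x_u(t)$.

We first record a consequence of a known result in geometric control.

\begin{Prop}\label{prop:inputs}
Let \eqref{eq:system} be bracket-generating, let $T,\varepsilon>0$, and let $\Gamma\colon X\to M$ be a continuous map from a contractible polyhedron. There is a continuous map $p\mapsto u_p$, from $X$ into the convex hull of finitely many smooth inputs, such that $\|x_{u_p}(T)-\Gamma(p)\|<\varepsilon$ for all $p\in X$.
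\end{Prop}

\begin{proof}
Let $x'$ be the state reached at time $T$ with zero input. Consider the system obtained by deleting $f_0$ and starting at $x'$. Its endpoint map $L^2([0,1],\R^k)\to M$ is continuous and has the homotopy lifting property for all spaces \cite[Thm~4]{BL}. Since $\Gamma$ is homotopic to the constant $x'$, it lifts to a continuous family of inputs $v_p$.

Smooth inputs with compact support in $(0,1)$ are dense in $L^2$. Using a partition of unity on $X$, we may therefore move the family into the convex hull of finitely many of them, changing the endpoints by less than $\varepsilon/2$. Extend $v_p$ by zero and put $u_p(t)=\lambda v_p(1+\lambda(t-T))$. After rescaling $[T-1/\lambda,T]$ to $[0,1]$, equation \eqref{eq:system} has input $v_p$ and drift $f_0/\lambda$, and its initial state tends to $x'$ as $\lambda\to\infty$. For large $\lambda$, the claim follows from continuous dependence and compactness of $X$.
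\end{proof}

A \concept{family of paths} is a continuous map $\gamma\colon Y\times[0,1]\to M$, where $Y$ is a polyhedron and both $\gamma(\cdot,0)$ and $\gamma(\cdot,1)$ are constant. It defines a map on the suspension $\Sigma Y$. For $q\geq1$, we say that $M$ is \concept{$q$-twisted} if some family of paths satisfies
\begin{equation}\label{eq:twisted}
\gamma^*w_{q+1}(M)\neq0\quad\text{in }H^{q+1}(\Sigma Y).
\end{equation}
This is much stronger than $w_{q+1}(M)\neq0$, because products of classes of positive degree vanish on a suspension.

\subsection{Limitations for systems with inputs}

Our main theorem is the following obstruction, proved in section~\ref{sec:proof1}.

\begin{Th}\label{th:main}
Assume that $M$ is $q$-twisted. There are a contractible polyhedron $X$, a continuous map $\Gamma\colon X\to M$ and $C>0$ such that, for all $\ell<m+q$ and all continuous maps $S\colon X\to\R^\ell$, $D\colon\R^\ell\to\R^n$,
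\[
\max_{p\in X}\|D(S(p))-\Gamma(p)\|\geq C.
\]
If $\gamma$ satisfies \eqref{eq:twisted}, then $\Gamma$ can be chosen to take values in any given neighborhood of the image of $\gamma$.
\end{Th}

The next theorem, proved in section~\ref{sec:proof23}, shows that $q$ can be about half of $m$.

\begin{Th}\label{th:examples}
Let $m\geq5$ and $q=\lfloor(m-3)/2\rfloor$. There is a closed connected $m$-manifold that is $q$-twisted and embeds smoothly in $\R^{m+q+2}$. The family $\gamma$ in \eqref{eq:twisted} can be chosen so that it is not surjective, and so that each of $\gamma(Y\times[0,\frac12])$ and $\gamma(Y\times[\frac12,1])$ lies in the interior of a disc.
\end{Th}

\begin{Co}\label{co:control}
Assume that $M$ is $q$-twisted. There is $C'>0$, depending only on $M\subset\R^n$ and $q$, with the following property. For every bracket-generating system \eqref{eq:system}, every $x_*\in M$ and every $T>0$, there is a convex hull $\mathcal U$ of finitely many smooth inputs such that every latent model with $\ell<m+q$ satisfies
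\[
\max_{u\in\mathcal U}\|D(z_u(T))-x_u(T)\|\geq C'.
\]
In particular, on the manifolds of Theorem~\ref{th:examples}, an error below $C'$ requires $\ell\geq\lfloor(3m-3)/2\rfloor$.
\end{Co}

\begin{proof}
Take $X,\Gamma,C$ from Theorem~\ref{th:main}, put $C'=C/2$, and apply Proposition~\ref{prop:inputs} with $\varepsilon=C/2$. The map $S(p)=z_{u_p}(T)$ is continuous, so Theorem~\ref{th:main} and the triangle inequality give the result.
\end{proof}

\begin{Rem}
The proof uses only that the final latent state depends continuously on $u\in\mathcal U$. It therefore covers recurrent networks and time-varying models. It also covers models that read the whole input at once and pass it through a layer of width $\ell$.
\end{Rem}

In \cite[Thm~4]{KS25} there are no inputs. The encoder and decoder are independent of the vector field $f$, and the latent vector field depends continuously on $f$. The next corollary shows that no bounded number of extra variables extends that construction to all closed manifolds. We write $\Phi_f$ for the flow of $f$.

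\begin{Co}\label{co:family}
Let $M$ be a manifold from Theorem~\ref{th:examples}. There are $x_*\in M$, $C>0$ and a continuous family $(f_p)_{p\in X}$ of smooth vector fields, indexed by a polyhedron, with the following property. Let $\ell<\lfloor(3m-3)/2\rfloor$, let $E,D$ be continuous, and let $g_p$ be complete locally Lipschitz vector fields on $\R^\ell$ that depend continuously on $p$ in the compact-open topology. Then
\[
\max_{p\in X}\|D\circ\Phi^1_{g_p}\circ E(x_*)-\Phi^1_{f_p}(x_*)\|\geq C.
\]
\end{Co}

\begin{proof}
By Theorems~\ref{th:main} and \ref{th:examples}, we can choose $\Gamma$ to miss some point $x_*$. Choose a smooth vector field $f$ with $x'=\Phi^1_f(x_*)\neq x_*$. On the group of diffeomorphisms fixing $x_*$, evaluation at $x'$ is a fiber bundle over $M\setminus\{x_*\}$ \cite{Palais}. Since $X$ is contractible, there is a continuous family $h_p$ in this group with $h_p(x')=\Gamma(p)$. The fields $f_p=(h_p)_*f$ satisfy $\Phi^1_{f_p}(x_*)=\Gamma(p)$. Apply Theorem~\ref{th:main} to $S(p)=\Phi^1_{g_p}(E(x_*))$.
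\end{proof}

\subsection{Limitations for autonomous systems}

A single autonomous system can be autoencoded on a small open set, for a short time, with $\ell=m$ \cite[Cor.~2]{KS25}. Over long times, however, one flow can carry that set through enough configurations to meet the obstruction above. The proof of the following theorem is in section~\ref{sec:proof23}.

\begin{Th}\label{th:autonomous}
For each $m\geq6$ there are a closed connected $m$-manifold $M$, which embeds smoothly in $\R^{\lfloor3m/2\rfloor}$, and a smooth vector field $f$ on $M$ with the following property. Fix any smooth embedding $M\subset\R^n$. Let $\ell<\lfloor3m/2\rfloor-3$, let $D\colon\R^\ell\to\R^n$ be smooth, and let $K\subset\R^\ell$ be compact. Then there is $\varepsilon>0$ such that
\[
\limsup_{i\to\infty}\ \sup_{x\in U}\|D(z_i(x))-\Phi_f^i(x)\|\geq\varepsilon
\]
for every nonempty open set $U\subset M$ and every sequence of continuous maps $z_i\colon U\to K$.
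\end{Th}

Taking $z_i=\Phi_g^i\circ E$ covers latent flows. Taking $z_i=G^{\circ i}\circ E$ covers discrete-time latent models of the diffeomorphism $\Phi_f^1$.

\begin{Rem}
Boundedness of the latent states cannot be dropped. Given a chart $\varphi\colon\R^m\to M$, the decoder $D(v,t)=\Phi_f^t(\varphi(v))$ and the latent system $\dot v=0$, $\dot t=1$ are exact with $\ell=m+1$. In that model the decoder performs the entire simulation.
\end{Rem}

\subsection{Capabilities}

For comparison, we note that the covering construction of \cite{KS25} also works for fiber bundles, by Ehresmann's horizontal lifting.

\begin{Prop}\label{prop:bundle}
Let $\pi\colon\widetilde M\to M$ be a smooth surjective submersion, where $\widetilde M\subset\R^\ell$ is a closed manifold. For every disc $\Delta\subset M$ there are smooth maps $E,D$ with the following property. Every system \eqref{eq:system} has a smooth latent system \eqref{eq:latent} such that $D(z_u(t))=x_u(t)$ for all $x_*\in\Delta$, all continuous inputs and all $t\in\R$.
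\end{Prop}

\begin{proof}
Let $D$ be a smooth extension of $\pi$. Lift each $f_i$ to the vector field on $\widetilde M$ that is orthogonal to $\ker d\pi$, and extend it to a compactly supported field $g_i$ on $\R^\ell$. Put $g=g_0+\sum u_ig_i$. Then $\widetilde M$ is invariant, and $\pi$ maps latent trajectories in it to trajectories of \eqref{eq:system}. By Ehresmann's theorem $\pi$ is a fiber bundle, so it has a smooth section over $\Delta$. Let $E$ extend this section.
\end{proof}

The disc can have nearly full measure \cite[Thm~3]{KS25}. Taking $\pi$ to be a diffeomorphism shows that, on our examples, the bounds in Corollaries~\ref{co:control} and \ref{co:family} are within two of optimal, and the bound in Theorem~\ref{th:autonomous} is within three.

\begin{Rem}\label{rem:projective}
Projective spaces show how the dynamic and static problems differ. Let $k\geq2$ be a power of two. The total Stiefel--Whitney class of $\mathbb CP^k$, of $\mathbb HP^k$, and (for $k=2$) of the Cayley plane $\mathbb OP^2$ is $(1+\lambda)^{k+1}$, where the generator $\lambda$ has degree $2$, $4$ or $8$ \cite{BH}. The class $\lambda$ is nonzero on a projective line, which is a sphere. So these spaces are $1$-, $3$- and $7$-twisted. Their normal class $1+\lambda+\dots+\lambda^{k-1}$ obstructs smooth embeddings \cite[\S11]{MS}. Using the Hopf fibrations and the standard embedding $\mathbb OP^2\subset\R^{25}$ in Proposition~\ref{prop:bundle}, we obtain the following, where the last column is the least $\ell$ permitting arbitrarily accurate models of a bracket-generating system.
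\[
\begin{array}{c|c|c|c}
M & m & \text{embedding dimension} & \text{latent dimension}\\ \hline
\mathbb CP^k & 2k & \geq 2m-1 & m+1\text{ or }m+2\\
\mathbb HP^k & 4k & \geq 2m-3 & m+3\text{ or }m+4\\
\mathbb OP^2 & 16 & 25 & 23,\ 24\text{ or }25
\end{array}
\]
The number $m+q$ in Theorem~\ref{th:main} cannot be increased in general. The manifold $\mathbb CP^k\times\sph^1$ is $1$-twisted and is the base of a bundle with total space $\sph^{2k+1}\times\R\cong\R^{m+1}\setminus\{0\}$. Hence every map into it from a contractible polyhedron factors exactly through $\R^{m+1}$.
\end{Rem}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof1}

\subsection{Carrying a ball along a family of paths}\label{subsec:test}

Let $\gamma$ be a family of paths from $x_0$ to $x_1$. Fix linear isometries $e_0\colon\R^m\to T_{x_0}M$ and $e_1\colon\R^m\to T_{x_1}M$. By homotopy lifting, there is a continuous family of linear isometries $e_{y,t}\colon\R^m\to T_{\gamma(y,t)}M$ with $e_{y,1}=e_1$. Define $A\colon Y\to O(m)$ by $e_{y,0}=e_0A_y$.

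Let $B\subset\R^m$ be the closed ball of radius $3$ about $0$. Let $r>0$ be such that $4r$ is less than the injectivity radius of $M$, and put
\begin{equation}\label{eq:Gamma}
\Gamma(y,t,v)=\exp_{\gamma(y,t)}(r\,e_{y,t}v),\qquad (y,t,v)\in Y\times[0,1]\times B.
\end{equation}
Let $X$ be the quotient of $Y\times[0,1]\times B$ that identifies $(y,0,v)$ with $(y',0,v')$ whenever $A_yv=A_{y'}v'$. Then $\Gamma$ descends to $X$. The map $(y,t,v)\mapsto([y,t],A_yv)$ identifies $X$ with $\Cone(Y)\times B$, so $X$ is a contractible polyhedron. For small $r$, the image of $\Gamma$ lies in any given neighborhood of the image of $\gamma$.

Let $\xi$ be the vector bundle over $Y\times\sph^1$ obtained from $Y\times[0,1]\times\R^m$ by gluing $(y,0,v)$ to $(y,1,A_yv)$. Let $*\in\sph^1$ be the gluing point, and let $\beta$ generate $H^1(\sph^1)$. Since $\xi$ is trivial over $Y\times\{*\}$, its total Stiefel--Whitney class has the form
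\begin{equation}\label{eq:eta}
w(\xi)=1+\beta\sum_{j=0}^{m-1}\eta_j,\qquad \eta_j\in H^j(Y).
\end{equation}
For $q\geq1$ we have
\begin{equation}\label{eq:equiv}
\gamma^*w_{q+1}(M)\neq0\quad\Longleftrightarrow\quad\eta_q\neq0.
\end{equation}
To see this, identify the two vertices of $\Sigma Y$, and identify the fibers of $\gamma^*TM$ over them by $e_0v\sim e_1v$. This gives a bundle over $(Y\times\sph^1)/(Y\times\{*\})$ whose pullbacks to $\Sigma Y$ and $Y\times\sph^1$ are $\gamma^*TM$ and $\xi$. Both pullback maps are injective on cohomology in degrees at least two. This argument does not require the frames to be orthonormal.

\subsection{Comparing odd maps}

Let $\psi$ be a section of a rank-$k$ vector bundle over a space $G$, with no zeros on $G'\subset G$. Pulling back the Thom class by $\psi$ gives the \concept{relative Euler class} $\eu(\psi)\in H^k(G,G')$. It is natural, it is unchanged by homotopies without zeros on $G'$, and its image in $H^k(G)$ is the class $w_k$ of the bundle.

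Now let $\widetilde G\to G$ be a double cover, with associated line bundle $L$, and put $\omega=w_1(L)$. A continuous map $\widetilde G\to\R^\ell$ is \concept{odd} if the deck involution changes its sign. Odd maps are the same as sections of $L^{\oplus\ell}$. Given odd maps $\alpha,\alpha'\colon\widetilde G\to\R^\ell\setminus\{0\}$, define their \concept{difference class}
\[
\delta(\alpha,\alpha')=\eu\big((1-t)\alpha+t\alpha'\big)\in H^\ell\big(G\times[0,1],G\times\{0,1\}\big)\cong H^{\ell-1}(G).
\]
It is natural in $G$, and it is unchanged by homotopies through odd maps without zeros.

Assume that $\ell\geq m$ and put $c=\ell-m$. When $\widetilde G=Y\times\sph^{m-1}$, with the antipodal involution on the sphere, we have $H^*(G)=H^*(Y)[\omega]/(\omega^m)$. We then write
\begin{equation}\label{eq:components}
\delta(\alpha,\alpha')=\sum_{j=c}^{\ell-1}\delta_j(\alpha,\alpha')\,\omega^{\ell-1-j},\qquad\delta_j(\alpha,\alpha')\in H^j(Y).
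\end{equation}
In the next two lemmas, $a\colon\sph^{m-1}\to\R^\ell\setminus\{0\}$ is any odd map. We also regard it as a map on $Y\times\sph^{m-1}$ that is independent of $y$.

\begin{Lem}\label{lem:twist}
Suppose that $\alpha\colon Y\times\sph^{m-1}\to\R^\ell\setminus\{0\}$ is homotopic, through odd maps without zeros, to $(y,v)\mapsto a(A_yv)$. Then $\delta_j(\alpha,a)=\eta_j$ for $c\leq j\leq m-1$.
\end{Lem}

\begin{proof}
We may assume that $\alpha(y,v)=a(A_yv)$. The function $(1-t)a(A_yv)+t\,a(v)$ takes the same value at $(y,0,v)$ and $(y,1,A_yv)$. It therefore defines a section of $L^{\oplus\ell}$ over the projective bundle $\mathbb P(\xi)$, where $L$ is the tautological line bundle. This section has no zeros above $Y\times\{*\}$. Cutting $\mathbb P(\xi)$ open there identifies its relative Euler class with $\delta(\alpha,a)$. Passing to absolute cohomology gives
\[
\omega^\ell=\beta\sum_{j=c}^{\ell-1}\delta_j(\alpha,a)\,\omega^{\ell-1-j}\quad\text{in }H^\ell(\mathbb P(\xi)).
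\]
By the projective bundle theorem \cite[Ch.~17]{Husemoller}, $H^*(\mathbb P(\xi))$ is free over $H^*(Y\times\sph^1)$ on $1,\omega,\dots,\omega^{m-1}$, and
\[
\omega^m=\sum_{i=1}^m w_i(\xi)\,\omega^{m-i}=\beta\sum_{j=0}^{m-1}\eta_j\,\omega^{m-1-j}.
\]
Since $\beta^2=0$, it follows that $\beta\omega^m=0$. Multiplying the last display by $\omega^c$ therefore gives $\omega^\ell=\beta\sum_{j=c}^{m-1}\eta_j\omega^{\ell-1-j}$. Comparing coefficients proves the lemma.
\end{proof}

\subsection{Families of approximate encoders}

Suppose that one decoder approximately inverts a whole family of local encoders. The next lemma says that the difference classes of this family vanish in degrees above the number of spare coordinates.

\begin{Lem}\label{lem:room}
Let $N\subset\R^\ell$ be open, and let $P\colon N\to\R^m$ and $s\colon Y\times B\to N$ be continuous maps with
\begin{equation}\label{eq:approx}
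\|P(s(y,v))-v\|<\tfrac14\quad\text{for all }(y,v)\in Y\times B.
\end{equation}
Then the odd map $\alpha(y,v)=s(y,v)-s(y,-v)$ has no zeros on $Y\times\sph^{m-1}$, and $\delta_j(\alpha,a)=0$ for all $j>c$.
\end{Lem}

\begin{proof}
The first assertion is immediate from \eqref{eq:approx}. We prove the second in four steps.

\emph{Step 1: the dimension constraint.}
Using a fine cubical grid, choose polyhedra $Q'\subset Q\subset N$ such that $s$ maps $(Y\times B,Y\times\partial B)$ into $(Q,Q')$ and $\|P\|>2$ on $Q'$. Let $\iota$ generate $H^m(B,\partial B)$. For $b\in H^k(Q,Q')$, define $\bar b\in H^{k-m}(Y)$ by $s^*b=\bar b\times\iota$. The Cartan formula gives $s^*\Sq^ib=\Sq^i\bar b\times\iota$. Since $Q$ has dimension at most $\ell$,
\begin{equation}\label{eq:vanish}
\Sq^i\bar b=0\quad\text{whenever } i\geq0\text{ and }\deg\bar b+i>c.
\end{equation}

\emph{Step 2: a class defined on pairs of latent states.}
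For a space $F$, let $\Lambda(F)$ be the quotient of $\sph^{m-1}\times F\times F$ by the free involution $(v,z,z')\mapsto(-v,z',z)$. For $F'\subset F$, let $\Lambda(F,F')$ be the pair formed by $\Lambda(F)$ and the subspace where $z\in F'$ or $z'\in F'$. Let $\zeta$ be the rank-$2m$ bundle over $\Lambda(F)$ associated with the action that exchanges the factors of $\R^m\times\R^m$. The formula
\[
\psi(v,z,z')=(P(z)-v,\ P(z')+v)
\]
defines a section of $\zeta$ over $\Lambda(Q)$. Its zero set $Z_\psi$ is closed and lies in the open set
\[
O=\{[v,z,z']:\ \|P(z)-v\|<1,\ \|P(z')+v\|<1\}.
\]
On $O$ we have $P(z)\neq P(z')$, so $z\neq z'$. Thus $z-z'$ and $a(v)$ are odd maps without zeros on the double cover of $O$. Let $\delta_O\in H^{\ell-1}(O)$ be their difference class. By excision,
\[
\delta_O\smile\eu(\psi)\in H^{\ell-1+2m}(O,O\setminus Z_\psi)\cong H^{\ell-1+2m}(\Lambda(Q),\Lambda(Q)\setminus Z_\psi).
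\]
The section $\psi$ has no zeros where $z\in Q'$ or $z'\in Q'$. So this class restricts to a class $\Theta\in H^{\ell-1+2m}(\Lambda(Q,Q'))$.

\emph{Step 3: this class determines $\delta(\alpha,a)$.}
The pair $\Lambda(B,\partial B)$ is a disc bundle of $\zeta$ over $\R P^{m-1}$, together with its boundary. Let $\tau$ be its Thom class. Define a map of pairs
\[
\hat s\colon Y\times\Lambda(B,\partial B)\to\Lambda(Q,Q'),\qquad \hat s(y,[v,w,w'])=[v,s(y,w),s(y,w')].
\]
We claim that
\begin{equation}\label{eq:pullback}
\hat s^*\Theta=\delta(\alpha,a)\smile\tau,
\end{equation}
where $\delta(\alpha,a)$ is pulled back from $Y\times\R P^{m-1}$.

Let $O'\subset Y\times\Lambda(B)$ be the open set where $\|w-v\|<\frac12$ and $\|w'+v\|<\frac12$. By \eqref{eq:approx}, it contains $\hat s^{-1}(Z_\psi)$, and $\hat s(O')\subset O$. It deformation retracts, over $Y\times\R P^{m-1}$, onto the set where $w=v$ and $w'=-v$. On that set, $z-z'$ pulls back to $\alpha$. Hence $\hat s^*\delta_O$ and $\delta(\alpha,a)$ agree on $O'$, and excision gives
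\[
\hat s^*\Theta=\delta(\alpha,a)\smile\eu(\psi\circ\hat s).
\]
The two components of $\psi\circ\hat s$ differ from $w$ and $w'$, respectively, by less than $\frac54$. On the boundary, one of $w,w'$ has norm $3$. The straight-line homotopy from $\psi\circ\hat s$ to the section $(w,w')$ therefore has no zeros there. So $\eu(\psi\circ\hat s)=\tau$, which proves \eqref{eq:pullback}.

\emph{Step 4: the image of $\hat s^*$.}
We use Steenrod's external square (\cite[Ch.~VII]{SE}, \cite[\S4.L]{Hatcher}). For a polyhedral pair $(F,F')$, it assigns to $b\in H^k(F,F')$ a class $\mathcal P(b)\in H^{2k}(\Lambda(F,F'))$. This assignment is natural and multiplicative, and $\mathcal P(b)$ restricts to $b\times b$ on each fiber over $\R P^{m-1}$. When $F'$ is empty, its restriction to the diagonal $\R P^{m-1}\times F$ is $\sum_i\omega^{k-i}\Sq^ib$.

Let $\mu$ generate $H^{m-1}(\sph^{m-1})$, and let $\tr$ denote the transfer of a double cover. Then $H^*(\Lambda(Q,Q'))$ is spanned by the classes
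\begin{equation}\label{eq:span}
\omega^k\,\mathcal P(b),\qquad\tr(1\times b\times b'),\qquad\tr(\mu\times b\times b'),
\end{equation}
where $b,b'$ range over a homogeneous basis of $H^*(Q,Q')$. Indeed, consider the Serre spectral sequence over $\R P^{m-1}$. Its coefficient system $H^*(Q,Q')^{\otimes2}$ splits into the constant systems spanned by $b\otimes b$ and the systems spanned by $b\otimes b'$ and $b'\otimes b$ with $b\neq b'$. Each summand of the first kind contributes a copy of $H^*(\R P^{m-1})$ to the $E_2$ page, represented by the classes $\omega^k\mathcal P(b)$. Each summand of the second kind is the direct image of the constant system on $\sph^{m-1}$. It contributes a copy of $H^*(\sph^{m-1})$, represented by the two transfers. Thus the classes \eqref{eq:span} represent a spanning set of $E_2$, and so they span the cohomology.

We have $\mathcal P(\iota)=\tau$, because both classes restrict to the generator on each fiber. Naturality, multiplicativity and the diagonal formula then give
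\[
\hat s^*\big(\omega^k\,\mathcal P(b)\big)=\sum_i\Sq^i\bar b\ \omega^{k+\deg\bar b-i}\smile\tau.
\]
The pullback of $\tau$ to the double cover is $1\times\iota\times\iota$. So for $\nu\in\{1,\mu\}$, naturality of the transfer and the projection formula give
\[
\hat s^*\tr(\nu\times b\times b')=\bar b\,\bar b'\,\tr(\nu)\smile\tau.
\]
Here $\tr(1)=0$, and $\tr(\mu)$ is a multiple of $\omega^{m-1}$.

Now let $j>c$, so that $\ell-1-j<m-1$. By \eqref{eq:pullback} and the Thom isomorphism, $\delta_j(\alpha,a)$ is the coefficient of $\omega^{\ell-1-j}\smile\tau$ in $\hat s^*\Theta$. The transfers do not contribute to this coefficient. It is therefore a sum of classes $\Sq^i\bar b$ of degree $j$, and these vanish by \eqref{eq:vanish}.
\end{proof}

\subsection{Completion of the proof}\label{subsec:completion}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\gamma$ satisfy \eqref{eq:twisted}, and define $X$ and $\Gamma$ as in section~\ref{subsec:test}. Let $V\subset M$ be the open geodesic ball of radius $4r$ about $x_1$. Let $\kappa\colon V\to\R^m$ be the chart inverse to $v\mapsto\exp_{x_1}(re_1v)$. Let $\rho\colon\mathcal T\to M$ be the retraction of an open tubular neighborhood of $M$ in $\R^n$. By compactness there is $C>0$ such that:
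\begin{enumerate}
\item[(i)] $\|\Gamma(y,t,v)-\Gamma(y,t,-v)\|\geq2C$ whenever $\|v\|=1$;
\item[(ii)] if $v\in B$, $x\in\R^n$ and $\|x-\exp_{x_1}(re_1v)\|<C$, then $x\in\rho^{-1}(V)$ and $\|\kappa(\rho(x))-v\|<\frac14$.
\end{enumerate}

Suppose that $\|D\circ S-\Gamma\|<C$ everywhere on $X$. By (i), the odd maps
\begin{equation}\label{eq:alphat}
\alpha_t(y,v)=S(y,t,v)-S(y,t,-v),\qquad (y,v)\in Y\times\sph^{m-1},
\end{equation}
have no zeros. By the definition of $X$, the value $S(y,0,v)$ depends only on $A_yv$. So $\alpha_0(y,v)=a(A_yv)$ for an odd map $a\colon\sph^{m-1}\to\R^\ell\setminus\{0\}$. The Borsuk--Ulam theorem gives $\ell\geq m$.

Suppose also that $\ell<m+q$, that is, $q>c$. Lemma~\ref{lem:twist} and \eqref{eq:equiv} give $\delta_q(\alpha_1,a)=\eta_q\neq0$. On the other hand, by (ii), Lemma~\ref{lem:room} applies to
\[
N=D^{-1}(\rho^{-1}(V)),\qquad P=\kappa\circ\rho\circ D,\qquad s(y,v)=S(y,1,v).
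\]
It gives $\delta_q(\alpha_1,a)=0$, a contradiction.
\end{proof}

\section{Proofs of Theorems~\ref{th:examples} and \ref{th:autonomous}}\label{sec:proof23}

\subsection{A twisted band}

We join two half-spaces by a band with a half twist. The direction that is twisted varies over a projective space.

\begin{proof}[Proof of Theorem~\ref{th:examples}]
Since $2(q+1)\leq m-1$, Whitney's theorem embeds $\R P^{q+1}$ in $\R^{m-1}$. Let $Y=\R P^q\subset\R P^{q+1}$. The normal bundle of $Y$ in $\R^{m-1}$ splits orthogonally as $H\oplus H'$, where $H$ is its normal bundle in $\R P^{q+1}$. The bundle $H$ is isomorphic to the tautological line bundle, so we may also regard each fiber $H_y$ as a line in $\R^{q+1}$. Let $\chi\colon H\oplus H'\to\Omega\subset\R^{m-1}$ parametrize an open tubular neighborhood of $Y$, with derivative equal to the identity along $Y$.

Choose a smooth function $\phi\colon\R\to[0,\pi]$ that equals $0$ on $(-\infty,-\frac12]$ and $\pi$ on $[\frac12,\infty)$. Define $J\colon\Omega\times\R\to\R^{m-1}\times\R\times\R^{q+1}$ by
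\[
J\big(\chi(y,h,h'),s\big)=\big(\chi(y,h\cos\phi(s),h'),\ s,\ h\sin\phi(s)\big).
\]
The right side determines $s,y,h'$ and $h$ smoothly, so $J$ is an embedding. Put
\[
W=J(\Omega\times\R)\ \cup\ \big(\R^{m-1}\times\{|s|>1\}\times\{0\}\big).
\]
Where $|s|<1$, this set coincides with the image of $J$. Where $|s|>\frac12$, it is an open subset of $\R^m\times\{0\}$. Hence $W$ is a connected $m$-dimensional submanifold of $\R^{m+q+1}$.

Let $\gamma(y,\cdot)$ be the polygonal path in $W$ with vertices
\[
(0,-3,0),\quad(y,-2,0),\quad(y,2,0),\quad(0,3,0),
\]
parametrized continuously in $y$ with $\gamma(y,\frac12)=(y,0,0)$. Let $R_y\in O(m)$ be the reflection that negates the line $H_y\subset\R^{m-1}\subset\R^m$. The derivative of $J$ at $(y,s)$ is the identity for $s\leq-\frac12$ and is $R_y$ for $s\geq\frac12$. Take the frame $e_{y,t}$ to be $R_y$ on the first segment, $dJ\circ R_y$ on the second, and the identity on the third. These choices match at the vertices, and they give $A_y=R_y$.

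It follows that $\xi\cong(H\otimes L_0)\oplus H^\perp$, where $L_0$ is the M\"obius bundle over $\sph^1$ and $H\oplus H^\perp$ is trivial. With $\lambda=w_1(H)$, which generates $H^1(\R P^q)$, we get
\[
w(\xi)=\frac{1+\lambda+\beta}{1+\lambda}=1+\beta(1+\lambda+\dots+\lambda^q).
\]
Thus $\eta_q=\lambda^q\neq0$. By \eqref{eq:equiv}, condition \eqref{eq:twisted} holds in every $m$-manifold that contains a neighborhood in $W$ of the image of $\gamma$. That image has dimension at most $q+1<m$.

The map $J$ and the identity of the lower half-space identify $W\cap\{s<1\}$ with
\[
\big(\R^{m-1}\times(-\infty,-1)\big)\cup\big(\Omega\times(-\infty,1)\big).
\]
This set is mapped into itself by downward translations. Cutting off the vector field $-\partial_s$ therefore gives a diffeomorphism of it that moves any given compact subset into the half-space, and hence into the interior of a round ball. So $\gamma(Y\times[0,\frac12])$ lies in the interior of a disc in $W$. The same argument, with upward translations, applies to the other half.

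Finally, choose a compact connected $m$-dimensional submanifold with boundary $W_0\subset W$ whose interior contains both discs. Let $M$ be the boundary of $W_0\times[0,1]\subset W\times\R$, with its corners rounded. It is a closed connected submanifold of $\R^{m+q+2}$, and it contains a copy of a neighborhood of the two discs.
\end{proof}

\subsection{A flow that stretches every open set over every disc}

\begin{Lem}\label{lem:flow}
Let $Z$ be a closed connected manifold. There is a smooth vector field $f$ on $Z\times\sph^1$ with the following property. For every nonempty open set $U\subset Z\times\sph^1$ and every disc $\Delta\subset Z$, there are infinitely many $i\in\N$ such that $\Phi_f^i(U)\supset\Delta\times\{\theta_i\}$ for some $\theta_i\in\sph^1$.
\end{Lem}

\begin{proof}
The diffeomorphisms of $Z$ that are isotopic to the identity form a separable space in the uniform topology. Fix a countable dense subset. By concatenating isotopies, we obtain a smooth path of diffeomorphisms $(h_\theta)_{0<\theta<1}$ such that each member of this subset equals $h_\theta^{-1}$ for values of $\theta$ arbitrarily close to $1$.

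Put $\Psi(x,\theta)=(h_\theta(x),\theta)$, and let $f=\Psi_*(b(\theta)\partial_\theta)$ on $Z\times(0,1)$. Here $b=\sum_k\epsilon_kb_k$, where $(b_k)$ is a locally finite smooth partition of unity on $(0,1)$ with compact supports. We take $\epsilon_k>0$ so small that the $k$th summand of $f$ has $C^k$ norm less than $2^{-k}$. Then $f$ extends by zero to a smooth vector field on $Z\times\R/\mathbb Z$.

The set $U$ contains $\Psi(U_0\times\{\theta_0\})$ for some nonempty open $U_0\subset Z$ and some $\theta_0\in(0,1)$. Let $\theta(t)$ solve $\dot\theta=b(\theta)$ with $\theta(0)=\theta_0$. Then $\theta(t)$ increases to $1$ as $t\to\infty$, and
\[
\Phi_f^t(U)\supset h_{\theta(t)}(U_0)\times\{\theta(t)\}.
\]
Choose a disc $\Delta^+$ containing $\Delta$ in its interior. Some diffeomorphism isotopic to the identity maps $\Delta^+$ into $U_0$, and this is an open condition. So there are arbitrarily large $t$ with $\Phi_f^t(U)\supset\Delta^+\times\{\theta(t)\}$. For such $t$, put $i=\lceil t\rceil$. Since $f\to0$ uniformly as $\theta\to1$, the map $\Phi_f^{t-i}$ sends $\Delta\times\{\theta(i)\}$ into $\Delta^+\times\{\theta(t)\}$ once $t$ is large. This proves the lemma.
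\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:autonomous}]
Let $Z$ and $\gamma$ be given by Theorem~\ref{th:examples} in dimension $d=m-1$. Then $q=\lfloor m/2\rfloor-2$ and $d+q=\lfloor3m/2\rfloor-3$. Put $M=Z\times\sph^1$, and take $f$ from Lemma~\ref{lem:flow}. Since $\R^{d+q+2}\times\sph^1$ embeds in $\R^{d+q+3}$, the manifold $M$ embeds in $\R^{\lfloor3m/2\rfloor}$.

Fix $D$ and $K$, and suppose that no $\varepsilon$ has the stated property. After adding latent coordinates that $D$ ignores, we may assume that $\ell=d+q-1$. Let $\mathcal T\subset\R^n$ be an open tubular neighborhood of $M$, and put $N=D^{-1}(\mathcal T)$. Let $P\colon N\to Z$ be the composite of $D$, the retraction onto $M$, and the projection onto $Z$. Fix a compact neighborhood $\mathcal T_0\subset\mathcal T$ of $M$, and put $K_0=K\cap D^{-1}(\mathcal T_0)$. Then:
\begin{itemize}
\item[($*$)] for every disc $\Delta\subset Z$ there are continuous maps $\sigma\colon\Delta\to K_0$ for which $P\circ\sigma$ is arbitrarily close to the inclusion of $\Delta$.
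\end{itemize}
Indeed, take $U$ and $(z_i)$ with sufficiently small limiting error. For a large $i$ given by Lemma~\ref{lem:flow}, set $\sigma(x)=z_i(\Phi_f^{-i}(x,\theta_i))$.

Choose a compact $\ell$-manifold with boundary $K_1\subset N$ whose interior contains $K_0$. By Sard's theorem, $P|_{K_1}$ and $P|_{\partial K_1}$ have a common regular value. By Ehresmann's theorem for manifolds with boundary, $P|_{K_1}$ is a trivial bundle near this value. Thus there are an open set $V\subset Z$, which we identify with $\R^d$, a manifold $F$ of dimension $\ell-d=q-1$, and a diffeomorphism
\[
\varphi\colon V\times F\to P^{-1}(V)\cap\operatorname{int}K_1,\qquad P(\varphi(x,b))=x.
\]

A diffeomorphism of $Z$ can move any disc into $V$. Composing $\gamma$ with one, we may assume that $\gamma(Y\times[\frac12,1])\subset V$. Condition \eqref{eq:twisted} still holds, and $\gamma(Y\times[0,\frac12])$ still lies in the interior of a disc $\Delta$. Apply the construction of section~\ref{subsec:test} to $Z$, with $r$ so small that $\Gamma(y,t,v)\in\Delta$ for $t\leq\frac12$ and $\Gamma(y,t,v)\in V$ for $t\geq\frac12$.

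Take $\sigma$ from ($*$), and define $S=\sigma\circ\Gamma$ for $t\leq\frac12$. If $P\circ\sigma$ is close enough to the inclusion, we can write
\[
S(y,\tfrac12,v)=\varphi\big(\Gamma(y,\tfrac12,v)+\epsilon(y,v),\ b(y,v)\big),
\]
with continuous maps $\epsilon\colon Y\times B\to\R^d$ and $b\colon Y\times B\to F$. Moreover, $\epsilon$ can be made uniformly small. For $t\geq\frac12$, set
\[
S(y,t,v)=\varphi\big(\Gamma(y,t,v)+(2-2t)\epsilon(y,v),\ b(y,(2-2t)v)\big).
\]
This defines a continuous map $S\colon X\to N$. By choice of $\sigma$, we can make $P\circ S$ so close to $\Gamma$ that the odd maps $\alpha_t$ of \eqref{eq:alphat} have no zeros on $Y\times\sph^{d-1}$. As before, $\alpha_0(y,v)=a(A_yv)$. Lemma~\ref{lem:twist}, applied in dimension $d$, gives $\delta_q(\alpha_1,a)=\eta_q\neq0$.

However, $S(y,1,v)=\varphi(\exp_{x_1}(re_1v),b(y,0))$. So $\alpha_1$ is the pullback, along $y\mapsto b(y,0)$, of the odd map
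\[
F\times\sph^{d-1}\to\R^\ell\setminus\{0\},\qquad (b,v)\mapsto\varphi(\exp_{x_1}(re_1v),b)-\varphi(\exp_{x_1}(-re_1v),b).
\]
By naturality, $\delta_q(\alpha_1,a)$ is pulled back from $H^q(F)$. This group is zero because $\dim F=q-1$, a contradiction.
\end{proof}

\section{A simple example}

Consider the attitude of a rigid body whose angular velocity $u(t)\in\R^3$ is the input:
\[
\dot x=x\begin{bmatrix}0&-u_3&u_2\\u_3&0&-u_1\\-u_2&u_1&0\end{bmatrix},\qquad x\in M=SO(3)\subset\R^9.
\]
The intrinsic dimension is three. It is classical that an embedding needs five coordinates, while the four coordinates of a unit quaternion suffice to integrate the equation \cite{Stuelpnagel}. The latter is Proposition~\ref{prop:bundle} for the double cover $\sph^3\to SO(3)$. This manifold is parallelizable, so it is not $q$-twisted for any $q$. Even so, the test map \eqref{eq:Gamma} and the dimension constraint from Lemma~\ref{lem:room} show that four is optimal among all continuous approximate models.

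Let $Y=\sph^2$, and let $\gamma(y,t)$ be the rotation by $2\pi t$ about the axis $y$. The induced map $\Sigma Y=\sph^3\to SO(3)$ is the double cover. Define $\Gamma,V,\rho$ and $C$ as in section~\ref{subsec:completion}, and shrink $C$ so that the $C$-neighborhood of $M$ lies in $\mathcal T$. Suppose that $\|D\circ S-\Gamma\|<C$ with $\ell\leq3$. Define $s$ and $P$ as in that section, and choose $(Q,Q')$ as in Step~1 of Lemma~\ref{lem:room}.

We use integer coefficients. The class $s_*[Y\times B]$ lies in $H_5(Q,Q')=0$. As a map of pairs into $(\R^3,\R^3\setminus\{0\})$, the composite $P\circ s$ is homotopic to the projection onto $B$. Capping with the pullback under $P$ of a generator of $H^3(\R^3,\R^3\setminus\{0\})$ therefore gives $s_*[Y\times\{0\}]=0$ in $H_2(Q)$.

Hence the $3$-chain $S(\Cone(Y)\times\{0\})$ can be completed to a cycle by a chain in $Q$. This cycle lies in the open set $D^{-1}(\mathcal T)\subset\R^\ell$, whose third homology vanishes. But $\rho\circ D$ maps $Q$ into the ball $V$, and the maps of pairs $(\Cone(Y),Y)\to(M,V)$ given by $\rho\circ D\circ S$ and $\Gamma$ are homotopic. So the image of the cycle is $\pm2[M]\neq0$ in $H_3(M,V)\cong H_3(M)$, a contradiction.

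By Proposition~\ref{prop:inputs}, every continuous attitude simulator with at most three latent variables therefore has error at least $C/2$ for some smooth input.

\section{Conclusions and Discussion}

Allowing the latent state to remember its past can remove almost all of the cost of embedding a data manifold, as the complex and quaternionic projective spaces show. We have identified a part of that cost which memory cannot remove. It is detected by Stiefel--Whitney classes on families of paths, and it can amount to half the intrinsic dimension. Consequently, no rule of the form ``intrinsic dimension plus a constant'' guarantees uniformly accurate latent dynamics, whatever the size of the networks or the amount of data.

Several questions remain. Our bounds are optimal up to an additive constant on the manifolds we construct, but we have not determined the worst case over all $m$-manifolds. For systems with inputs it lies between $\lfloor(3m-3)/2\rfloor$ and Whitney's $2m$. By Theorem~\ref{th:main}, any construction of $q$-twisted manifolds with a larger ratio $q/m$ would raise the lower bound. For autonomous systems, the constant in Theorem~\ref{th:autonomous} depends on the smooth decoder and on the latent region, and we do not know whether it can be made uniform over continuous decoders. Finally, our results concern the largest error over a set of inputs or initial states. They do not exclude a small mean-square error, and it would be useful to know how rare the failures can be made under a given Lipschitz bound.

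\end{document}
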